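# Consistency of Identifiable Energy-based Representations: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially randomized energy-based models (EBMs) learn a representation of covariates that is identifiable up to a constant vector. Their main guarantee, due to Zhang, Berrevoets and van der Schaar, is that noise contrastive training converges almost surely to the set of parameters that reproduce the covariate density. Existing arguments for such results analyse a limiting cross-entropy and then appeal to a law of large numbers. We give a shorter proof that needs neither. At a wrong parameter, the square root of a ratio of label probabilities has mean less than one, and Markov's inequality excludes a whole neighbourhood of that parameter. The proof removes a countability assumption and gives an exponential error bound. We also derive partial identifiability and universal approximation in a few lines, and use three examples to mark the scope of the theorem.

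## 1 Introduction

Energy-based models describe a density without computing its normalizing constant. Noise contrastive estimation (NCE) fits such a model by asking it to pick out a real observation among artificial ones. Zhang et al. [2022] use NCE to compress covariates before estimating conditional average treatment effects (CATEs). They train several EBMs that share one network, and take the output of that network as the representation.

Their main theorem (Proposition 4.1 in their paper) says that this training procedure is consistent. Its proof computes the limiting objective, maximizes it with a Lagrange multiplier lemma, and solves the resulting equations for the representation. It then invokes a uniform law of large numbers and adapts the consistency theory of M-estimators to a set of maximizers.

**Contributions.** We replace this chain by a direct argument, given in full in Appendix A.3. Because the label takes only $b+1$ values, one conditional expectation gives both the moment inequality and the integrable bound that we need. The only other tools are Fubini's theorem, dominated convergence, Markov's inequality and the first Borel–Cantelli lemma. The square-root device is classical, and Section 5 credits its sources.

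The shorter proof also gives more. The set of true parameters may be uncountable, the folds may overlap, and the error probability decays exponentially. Two points in the original statement need a precise reading: the meaning of the limit, and the form of the posterior when the noise has atoms. In each case we use the reading required by the original proof, and Section 6 shows that the alternative makes the statement false.

## 2 Setup

Write $[n]=\{1,\dots,n\}$. The covariates $X$ take values in a compact set $\mathcal X\subset\mathbb R^d$. They have a density $p_X$ with respect to $\lambda$, the product of Lebesgue measure on the continuous features and counting measure on the categorical ones. All densities on $\mathcal X$ are extended by zero outside $\mathcal X$.

Fix $b\ge1$. Given $X$, draw $b$ independent noisy copies of it and shuffle the $b+1$ points uniformly. Call the result $V=(V_1,\dots,V_{b+1})$, and let $S$ be the position of the clean point. Thus $S$ is uniform on $[b+1]$ and $V_S=X$. The training data $(S_i,V_i)$, $i\in[n]$, are independent copies of $(S,V)$. We use only the following property of the noise.

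**Assumption 2.1 (Noise).** There are a $\sigma$-finite measure $\mu\ge\lambda^{b+1}$ and finite measurable functions $\tilde p_{-a}\ge0$, $a\in[b+1]$, such that:

1. whenever $X$ has density $p$, the law of $V$ given $S=a$ has $\mu$-density $p(v_a)\tilde p_{-a}(v)$;
2. $\tilde p_{-a}(v)>0$ for $\lambda^{b+1}$-almost every $v\in\mathcal X^{b+1}$.

For noise with a positive conditional density $\kappa$, take $\mu=\lambda^{b+1}$ and $\tilde p_{-a}(v)=\prod_{c\ne a}\kappa(v_c\mid v_a)$. Zhang et al. [2022] corrupt each feature independently with probability $\rho>0$. Appendix A.4 verifies Assumption 2.1 for their scheme, so it adds no hypothesis to their theorem.

## 3 Model

Let $f_\theta:\mathcal X\to\mathbb R^k$, $\theta\in\Theta$, be measurable representations, and let $B=(\beta_1,\dots,\beta_k)$ be an orthogonal matrix. If $B$ is random, it is drawn independently of the data and we condition on it. The partially randomized EBM consists of the $k$ densities

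$$
p_{\theta,j}(x)=Z_{\theta,j}^{-1}\exp[-\beta_j^\top f_\theta(x)],\qquad x\in\mathcal X,\ j\in[k], \tag{1}
$$

where $Z_{\theta,j}$ is the normalizing constant. The set of true parameters is

$$
\Theta_0=\{\theta\in\Theta:\ p_{\theta,j}=p_X\ \ \lambda\text{-a.e. for every } j\in[k]\}.
$$

We call the setting *regular* if $p_X$ and each $f_\theta$ are continuous in $x$ and every nonempty relatively open subset of $\mathcal X$ has positive measure. A neural network and a continuous density on a cube are an example. In a regular setting, the equalities defining $\Theta_0$ hold at every $x\in\mathcal X$.

The next two results recover Propositions 3.3 and 3.4 of Zhang et al. [2022]. Our consistency proof uses neither. Put $\bar\beta=\beta_1+\dots+\beta_k$.

**Proposition 3.1 (Partial identifiability).** *If $p_{\theta,j}=p_{\tilde\theta,j}$ for all $j\in[k]$, then $f_\theta-f_{\tilde\theta}$ is constant. Moreover, for each $\theta\in\Theta_0$ there is a vector $C_\theta$ such that*

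$$
f_\theta(x)=C_\theta-\bar\beta\log p_X(x)\quad\text{for almost every }x\in\mathcal X. \tag{2}
$$

Formula (2) tells us which network to build in order to approximate a given density.

**Proposition 3.2 (Universal approximation).** *Let $p_X$ be a continuous density on $\mathcal X$. For every orthogonal $B$ and every $\epsilon>0$, some ReLU network $f_\theta$ satisfies $\sup_{x\in\mathcal X}|p_{\theta,j}(x)-p_X(x)|\le\epsilon$ for all $j\in[k]$.*

## 4 Method

By Bayes' rule, the posterior of the label under the $j$-th model is

$$
q_{\theta,j}(a\mid v)=\frac{p_{\theta,j}(v_a)\,\tilde p_{-a}(v)}{\sum_{c=1}^{b+1}p_{\theta,j}(v_c)\,\tilde p_{-c}(v)}. \tag{3}
$$

This ratio does not involve $Z_{\theta,j}$. The $j$-th model is trained on a fold $\mathcal I_j\subseteq[n]$ of size $n_j$, and the objective is

$$
\mathcal L_n(\theta)=\frac1k\sum_{j=1}^k\frac1{n_j}\sum_{i\in\mathcal I_j}\log q_{\theta,j}(S_i\mid V_i). \tag{4}
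$$

As in Zhang et al. [2022, Appendix B.4], individuals keep their folds as $n$ grows, and every $n_j\to\infty$. The folds are chosen independently of the data, so we treat them as fixed. They need not be disjoint or of comparable size.

**Proposition 4.1 (Consistency).** *Let $\Theta$ be a compact subset of a Euclidean space, let $\theta\mapsto f_\theta(x)$ be continuous for each $x\in\mathcal X$, and suppose that $\Theta_0\ne\emptyset$. Take any orthogonal $B$, any $b\ge1$ and any noise satisfying Assumption 2.1. Then, with probability 1, every sequence $\hat\theta_n\in\arg\max_\Theta\mathcal L_n$ satisfies*

$$
\operatorname{dist}(\hat\theta_n,\Theta_0)\to0,
$$

*and all its limit points belong to $\Theta_0$. Moreover, for each $\eta>0$ there are $C<\infty$ and $\gamma\in(0,1)$, independent of $n$ and the folds, such that*

$$
\mathbb P\{\operatorname{dist}(\hat\theta_n,\Theta_0)\ge\eta\}\le C\gamma^{\min_j n_j}. \tag{5}
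$$

The original proposition also assumes that $\Theta_0$ is countable, and writes its conclusion as $\lim_n\hat\theta_n\in\Theta_0$. Its proof takes this to mean that $\hat\theta_n$ approaches the set $\Theta_0$, as we do.

In a regular setting, Proposition 4.1 and (2) show that the representation converges up to a constant. With probability 1,

$$
f_{\hat\theta_n}(x)-f_{\hat\theta_n}(x')\to-\bar\beta\log\frac{p_X(x)}{p_X(x')}\qquad\text{for all }x,x'\in\mathcal X,
$$

because every subsequence of $\hat\theta_n$ has a further subsequence converging to a point of $\Theta_0$.

The proof of Proposition 4.1 has two steps. The first shows that $\sqrt{q_{\theta,j}/q_{\theta_0,j}}$ has mean below one when the $j$-th density is wrong. The second shows that the mean stays small after taking a supremum over a small ball, and applies Markov's inequality to a product of independent copies.

## 5 Related works

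We discuss earlier work in three areas.

**Noise contrastive estimation.** NCE is due to Gutmann and Hyvärinen [2012], and the ranking objective to Jozefowicz et al. [2016]. The closest predecessor of Proposition 4.1 is Theorem 4.2 of Ma and Collins [2018], which gives strong consistency on finite sample spaces with a fixed noise distribution. They identify the optimum through a limiting cross-entropy, as Zhang et al. [2022] do. Both papers pass from equal posteriors to equal densities, and our Step 1 ends with a short form of that deduction. Ceylan and Gutmann [2018] allow data-dependent noise and characterize the population optimum, but leave uniform convergence aside. Riou-Durand and Chopin [2018] treat binary NCE by adapting Wald's proof.

**Consistency of likelihood methods.** Taking suprema over small balls and extracting a finite cover is the idea of Wald [1949]. Redner [1981] extends it to non-identifiable parameters. Chen [2017, Section 2.1] gives a streamlined version, which is the shortest alternative route we know. It uses the Kullback–Leibler inequality, separate limit arguments for the positive and negative parts of a log ratio, and the strong law of large numbers. To apply it here, one would still have to check identifiability and integrability, which is the work of our Step 1.

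We instead apply Markov's inequality to the square root of a likelihood ratio, a device found in Chernoff [1952], Le Cam [1973] and Ibragimov and Has'minskii [1981]. No logarithm is integrated and no law of large numbers is needed. Our contribution is to apply this device to the label posterior, where integrability is automatic and the folds can be handled one at a time.

**Identifiable representations.** Khemakhem et al. [2020] study identifiability of conditional EBMs. The first claim of Proposition 3.1 rests on the same linear algebra as in Zhang et al. [2022]. For approximation, we replace their Stone–Weierstrass argument by the maximum of cones used in the extension theorem of McShane [1934]. Melnychuk et al. [2024] analyse how low-dimensional representations lose treatment effect heterogeneity, and Section 6.3 is an instance of that loss.

## 6 Examples

The first two examples justify our reading of the theorem. The third shows what the theorem does not imply. In all three, $k=1$ and $B=1$.

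### 6.1 Convergence to a set

Take $\mathcal X=[0,1]^2$, $f_\theta(x)=\theta^2x^{(1)}$, $\Theta=[-2,2]$ and $p_X=p_{1,1}$, where $x^{(1)}$ is the first feature. Then $\Theta_0=\{-1,1\}$ and $\mathcal L_n$ is even. Maximizers chosen with alternating signs approach $\Theta_0$ but have no limit. So convergence to the set cannot be strengthened to convergence to a point.

### 6.2 The posterior under noise with atoms

Uncorrupted continuous features create ties, and a tie reveals the clean value. The posterior (3) accounts for this through the indicator in (9) below. The product formula printed in Zhang et al. [2022] omits the indicator, although their proof uses the formula as the posterior. The omission has no effect if $b=1$, if $\rho=1$, or if all features are categorical. Otherwise it can destroy consistency.

Take $\mathcal X=[0,1]$, $f_\theta(x)=-\theta x$, $\Theta=[0,2]$, $p_X(x)=e^x/(e-1)$, $b=2$ and $\rho=1/2$. Then $\Theta_0=\{1\}$. (A constant categorical feature can be appended to make $k<d$.) Let $\check q_\theta$ be (3) without the indicator. The function $\theta\mapsto\log\check q_\theta(S\mid V)$ is concave, with derivative

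$$
D_\theta=V_S-\sum_c\check q_\theta(c\mid V)V_c\in[-1,1].
$$

If neither copy is corrupted, then $D_1=0$. Up to a null set, both are corrupted exactly when $V$ has no ties. There $\check q_1$ is the true posterior, so this event contributes zero to $\mathbb E D_1$. In the remaining case $V$ is a permutation of $(x,x,y)$. Writing $\varphi=\varphi(x-y)$ for the standard normal density, we get

$$
\mathbb E D_1=\frac1{2(e-1)}\int_0^1\!\!\int_0^1\frac{(x-y)\,e^{x+y}\varphi^2}{2e^x+\varphi e^y}\,dx\,dy<0 .
$$

To see the sign, pair $(x,y)$ with $(y,x)$. For $x>y$, the positive term has the larger denominator, since $(2-\varphi)(e^x-e^y)>0$.

By continuity, $\mathbb E D_t<0$ for some $t\in(0,1)$. By the strong law, the empirical objective almost surely has negative slope at $t$ for all large $n$. Concavity then puts all its maximizers in $[0,t]$, away from $\Theta_0$.

### 6.3 CATE estimation

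Zhang et al. [2022] argue informally that convergence of the representation keeps CATE estimates consistent. We make no such claim, because by (2) the limit depends on $x$ only through $p_X(x)$.

For a counterexample, take $\mathcal X=[-1,1]^2$, $f_\theta(x)=\theta\|x\|_2^2$, $\Theta=[0,2]$ and $p_X=p_{1,1}$. Let $U=X^{(1)}+\xi$, and let the potential outcomes be $Y(a)=aU+\xi'$ for $a\in\{0,1\}$. Here $\xi$ and $\xi'$ are standard normal, the treatment is a fair coin, and these three variables are independent of each other and of $X$. Ignorability and positivity hold, and $U$ is a one-dimensional latent variable of the kind they assume.

The CATE $\tau(x)=x^{(1)}$ is odd, while $p_X$ and every function $\hat\tau$ of the representation are even. Hence $\mathbb E[\hat\tau(X)-\tau(X)]^2\ge\mathbb E\,\tau(X)^2>0$ for a fresh $X$, at every sample size.

## 7 Conclusions

Consistency of partially randomized EBMs follows from one moment computation for the label posterior, together with Markov's inequality on a finite cover. The argument needs no countability, boundedness or sample splitting, and it gives an exponential bound. The constants in (5) come from compactness, and making them explicit for specific architectures is a natural next step. Formula (2) also suggests seeking objectives whose optimum retains more than the log density.

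## References

Ceylan, C. and Gutmann, M. U. (2018). Conditional noise-contrastive estimation of unnormalised models. *ICML*. arXiv:1806.03664.

Chen, J. (2017). Consistency of the MLE under mixture models. *Statistical Science*, 32. arXiv:1607.01251.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23.

Gutmann, M. U. and Hyvärinen, A. (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *Journal of Machine Learning Research*, 13.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Jozefowicz, R., Vinyals, O., Schuster, M., Shazeer, N., and Wu, Y. (2016). Exploring the limits of language modeling. arXiv:1602.02410.

Khemakhem, I., Monti, R. P., Kingma, D. P., and Hyvärinen, A. (2020). ICE-BeeM: Identifiable conditional energy-based deep models based on nonlinear ICA. *NeurIPS*.

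Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1.

Ma, Z. and Collins, M. (2018). Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency. *EMNLP*. arXiv:1809.01812.

McShane, E. J. (1934). Extension of range of functions. *Bulletin of the American Mathematical Society*, 40.

Melnychuk, V., Frauen, D., and Feuerriegel, S. (2024). Bounds on representation-induced confounding bias for treatment effect estimation. *ICLR*. arXiv:2311.11321.

Redner, R. (1981). Note on the consistency of the maximum likelihood estimate for nonidentifiable distributions. *Annals of Statistics*, 9.

Riou-Durand, L. and Chopin, N. (2018). Noise contrastive estimation: Asymptotics, comparison with MC-MLE. arXiv:1801.10381.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20.

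Zhang, Y., Berrevoets, J., and van der Schaar, M. (2022). Identifiable energy-based representations: An application to estimating heterogeneous causal effects. *AISTATS*. arXiv:2108.03039.

## A Proofs

### A.1 Proof of Proposition 3.1

Expand $f_\theta(x)$ in the orthonormal basis $\beta_1,\dots,\beta_k$. By (1),

$$
f_\theta(x)=-\sum_j\beta_j\log Z_{\theta,j}-\sum_j\beta_j\log p_{\theta,j}(x).
$$

The first sum does not depend on $x$, which gives both claims. ∎

### A.2 Proof of Proposition 3.2

For $\delta>0$, put $\ell=\log(p_X+\delta)$. This function is bounded and uniformly continuous, so $|\ell(x)-\ell(y)|\le\delta+L\|x-y\|_1$ on $\mathcal X$ for some $L>0$. Take a finite $(\delta/L)$-net $N\subseteq\mathcal X$ for the norm $\|\cdot\|_1$, and set

$$
g(x)=\max_{y\in N}\{\ell(y)-L\|x-y\|_1\}.
$$

Then $\ell-3\delta\le g\le\ell+\delta$. Also $g$ is a ReLU network, since $|t|=t_++(-t)_+$ and $\max(s,t)=s+(t-s)_+$. The choice $f_\theta=-g\bar\beta$ gives $p_{\theta,j}=e^g/\int_{\mathcal X}e^g\,d\lambda$ for every $j$. As $\delta\to0$, the numerator tends uniformly to $p_X$ and the denominator tends to 1. ∎

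The last step applies equally to any architecture that has a linear output layer and approximates continuous functions uniformly.

### A.3 Proof of Proposition 4.1

Almost surely, $V_S\in\mathcal X$ and $\tilde p_{-S}(V)>0$. On this event, $q_{\theta,j}(S\mid V)$ is positive and continuous in $\theta$. Fix $\theta_0\in\Theta_0$ and define

$$
R_{\theta,j}=\sqrt{\frac{q_{\theta,j}(S\mid V)}{q_{\theta_0,j}(S\mid V)}} .
$$

**Step 1.** *We show that $\mathbb E R_{\theta,j}\le1$, with equality only if $p_{\theta,j}=p_X$ a.e.*

Given $V$, the label equals $a$ with probability $q_{\theta_0,j}(a\mid V)$. Summing over the labels of positive probability gives

$$
\mathbb E R_{\theta,j}^2\le\mathbb E\sum_{a}q_{\theta,j}(a\mid V)=1,
\qquad
\mathbb E\frac1{q_{\theta_0,j}(S\mid V)}\le b+1. \tag{6}
$$

Hence $0\le\mathbb E(R_{\theta,j}-1)^2\le2-2\,\mathbb E R_{\theta,j}$. So $\mathbb E R_{\theta,j}\le1$, and equality forces $R_{\theta,j}=1$ almost surely.

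By (3), the equation $R_{\theta,j}=1$ reads $h(V_S)=H(V)$, where $h=p_{\theta,j}/p_{\theta_0,j}$ and $H$ is the ratio of the two denominators. Condition on $S=1$ and on $S=2$. Assumption 2.1 then gives

$$
h(v_1)=H(v)=h(v_2)\quad\text{for }\lambda^{b+1}\text{-almost every }v\in\mathcal X^{b+1}.
$$

By Fubini's theorem, $h$ is constant almost everywhere. The constant is 1 because both densities integrate to one.

**Step 2.** *We exclude a ball around each $\theta\notin\Theta_0$.*

Step 1 gives $\prod_j\mathbb E R_{\theta,j}<1$. Choose numbers $r_j>\mathbb E R_{\theta,j}$ with $\prod_jr_j=1$. For an open ball $G$ in $\Theta$ centred at $\theta$, put

$$
M_j=\sup_{\theta'\in G}R_{\theta',j}/r_j .
$$

This is measurable, since a countable dense subset of $G$ gives the same supremum. Every $R_{\theta',j}$ is at most $1/q_{\theta_0,j}(S\mid V)$, which is integrable by (6). By dominated convergence, we can therefore take $G$ so small that $\mathbb E M_j<1$ for all $j$.

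Let $M_{ij}$ be the value of $M_j$ at $(S_i,V_i)$. If a maximizer $\hat\theta_n$ lies in $G$, then

$$
1\le\exp\Big\{\frac k2\big[\mathcal L_n(\hat\theta_n)-\mathcal L_n(\theta_0)\big]\Big\}\le\prod_{j=1}^k\Big(\prod_{i\in\mathcal I_j}M_{ij}\Big)^{1/n_j}, \tag{7}
$$

so at least one of the inner products is at least 1. By Markov's inequality and independence within a fold,

$$
\mathbb P\Big\{\prod_{i\in\mathcal I_j}M_{ij}\ge1\Big\}\le(\mathbb E M_j)^{n_j}. \tag{8}
$$

Finitely many such balls cover the compact set $\{\theta\in\Theta:\operatorname{dist}(\theta,\Theta_0)\ge\eta\}$. A union bound over these balls and over $j$ proves (5).

Since the folds only grow, the event in (8) depends on $n$ only through $n_j$, and its probability is summable over the values of $n_j$. As $n_j\to\infty$, the Borel–Cantelli lemma shows that, almost surely, none of the balls contains a maximizer for large $n$. Taking $\eta=1,\frac12,\frac13,\dots$ gives $\operatorname{dist}(\hat\theta_n,\Theta_0)\to0$.

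Finally, $\theta\in\Theta_0$ exactly when each $\beta_j^\top(f_\theta-f_{\theta_0})$ is constant almost everywhere. Pointwise limits of sequences preserve this property. Hence $\Theta_0$ is closed and contains every limit point of $\hat\theta_n$. ∎

### A.4 The noise distribution

We compute $\tilde p_{-a}$ for the scheme of Zhang et al. [2022]. Each feature is selected independently with probability $\rho\in(0,1]$. A selected continuous feature receives standard normal noise, and a selected categorical feature is redrawn uniformly from its finite range. Consider one feature $s$, with values $w=(w_1,\dots,w_{b+1})$ across the positions. We find the density $K_{s,a}$ of the measure obtained by drawing $w_a$ from the reference measure and corrupting it into the other positions.

For a categorical feature with range $\mathcal X_s$, let $\mu_s$ be counting measure. Then

$$
K_{s,a}(w)=\prod_{c\ne a}\Big[(1-\rho)\mathbf 1\{w_c=w_a\}+\frac{\rho}{|\mathcal X_s|}\Big].
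$$

For a continuous feature, put $\kappa(y\mid x)=1-\rho$ if $y=x$, and $\kappa(y\mid x)=\rho\,\varphi(y-x)$ otherwise. For $T\subseteq[b+1]$ with $|T|\ge2$, let $\nu_T$ be Lebesgue measure on the vectors that are constant on $T$, parametrized by the common value and the remaining entries. Let $\mu_s$ be the sum of all the $\nu_T$ and Lebesgue measure on $\mathbb R^{b+1}$. These measures live on different patterns of ties, so they are mutually singular.

Suppose that $T$ consists of $a$ and the uncorrupted positions. This case contributes the density $\prod_{c\ne a}\kappa(w_c\mid w_a)$ with respect to $\nu_T$, or with respect to Lebesgue measure if $T=\{a\}$. Sets $T$ that omit $a$ contribute nothing. The $\mu_s$-density is therefore

$$
K_{s,a}(w)=\mathbf 1\{\text{no two entries of }w\text{ share a value other than }w_a\}\prod_{c\ne a}\kappa(w_c\mid w_a). \tag{9}
$$

The features are corrupted independently, so $\mu=\bigotimes_s\mu_s$ and $\tilde p_{-a}=\prod_sK_{s,a}$ satisfy the first part of Assumption 2.1. By construction, $\mu\ge\lambda^{b+1}$. Finally, $\tilde p_{-a}>0$ whenever no continuous feature has a tie, which is the case $\lambda^{b+1}$-almost everywhere. ∎
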